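# A Commutator Proof of the Tangential Update Theorem for Drift in a Two-Layer Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network can keep changing its internal representations while its performance stays the same. Pashakhanloo and Koulakov (2023) explained how Stochastic Gradient Descent (SGD) produces this drift in a linear autoencoder with weight decay. Their main theorem gives the component of the sample gradient tangent to the manifold of solutions, to first order in the deviation from it. We give a short proof, which needs neither an expansion of the gradient nor the eigenvectors of the Hessian. A tangential step has no first-order effect on the weight penalty, and it changes the input-output map by a commutator. The chain rule then yields an exact formula whose linear part is the theorem. We also prove their description of the manifold without classifying the critical points. Finally, within their diffusion model, we show that a frequent stimulus drifts more slowly than the background in every input dimension $n\ge3$ and at every admissible frequency.

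## 1. Introduction

Neural responses to a fixed stimulus change over days, for example in the hippocampus (Ziv et al., 2013) and in the piriform cortex, where frequently presented odors have more stable representations (Schoonover et al., 2021). Models reproduce such drift when noise is added to learning (Qin et al., 2023).

Pashakhanloo and Koulakov (2023), hereafter PK, showed that the sampling noise of SGD suffices. Their analysis has two theorems. The first identifies the manifold of stable critical points. Building on Kunin et al. (2019), PK prove it by listing all critical points and solving Hessian eigenvalue problems. The second, from which all their drift rates follow, gives the tangential update near that manifold. PK prove it by expanding the gradients of both layers along each relevant Hessian eigenvector, separating a symmetric part, and projecting the rest. Later work carries the normal-tangent decomposition to other networks and symmetries (Pashakhanloo, 2025; Pashakhanloo and Zavatone-Veth, 2026). To our knowledge, it gives no shorter proof of this theorem.

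Most of the expanded gradient is lost in the projection, so one may ask whether it has to be computed. Here, we differentiate the scalar loss along a tangent vector instead, and the unwanted terms never appear. We prove both theorems under their original hypotheses and use no result of PK in the proofs.

## 2. Model and Theory

After fixing the model (Section 2.1), we describe the manifold (Section 2.2) and its tangent space (Section 2.3). The main theorem is in Section 2.4, and the diffusion model is in Section 2.5. Sections 3 and 4 apply them to two input distributions.

### 2.1 Network and loss

The parameters are $\theta=(U,W)$, with $U\in\mathbb R^{p\times n}$, $W\in\mathbb R^{n\times p}$ and $p\ge n$. Their inner product is $\theta_1^T\theta_2=\operatorname{tr}(U_1^TU_2)+\operatorname{tr}(W_1^TW_2)$. A stimulus $x\in\mathbb R^n$ has representation $h=Ux$ and loss

$$
l(x;\theta)=\tfrac12|WUx-x|^2+\tfrac\gamma2|\theta|^2,\qquad \gamma>0. \tag{1}
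$$

An SGD step is $-\eta g$, where $g=\nabla_\theta l$. We write $L=\langle l\rangle_x$ for the expected loss and $\Sigma=\langle xx^T\rangle_x$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Sigma$. As in PK, the eigenvalues satisfy $s_i>\gamma$, and they may repeat. Components of stimuli and of $n\times n$ matrices refer to this basis. We put

$$
P=I-\gamma\Sigma^{-1},\qquad \omega_i=1-\gamma/s_i>0,\qquad [X,Y]=XY-YX .
$$

### 2.2 The manifold of solutions

A critical point of $L$ is *stable* if its Hessian is positive semidefinite.

**Theorem 2.1** (Manifold). *The stable critical points of $L$ are its global minimizers, and they form the set*

$$
\mathcal M=\{(\tilde W^T,\tilde W):\ \tilde W\tilde W^T=P\}.
$$

Up to a constant, $L$ is a sum of two squares that vanish together exactly on $\mathcal M$. At any other critical point, a rank-one perturbation lowers $L$ at second order (see Appendix A).

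### 2.3 Tangent and normal vectors

Fix $\tilde\theta=(\tilde W^T,\tilde W)\in\mathcal M$. The vectors $u_i=\tilde W^Tv_i/\sqrt{\omega_i}$, $i\le n$, are orthonormal, and we complete them to an orthonormal basis $u_1,\dots,u_p$ of $\mathbb R^p$. Then

$$
\tilde Wu_i=\sqrt{\omega_i}\,v_i\qquad(1\le i\le p), \tag{2}
$$

with the convention that $\omega_i=0$ and $v_i=0$ for $i>n$. For a skew-symmetric $p\times p$ matrix $A$ and any $n\times n$ matrix $Z$, define

$$
\mathbf t(A)=(A\tilde W^T,\,-\tilde WA),\qquad \nu(Z)=(\tilde W^TZ,\,Z\tilde W).
$$

**Lemma 2.2** (Tangent basis). *The vectors $\mathbf t_{sr}=\mathbf t(u_su_r^T-u_ru_s^T)$, for $s\le n$ and $s<r\le p$, form an orthogonal basis of the tangent space of $\mathcal M$ at $\tilde\theta$, with $|\mathbf t_{sr}|^2=2(\omega_s+\omega_r)$. Every $\nu(Z)$ is normal to $\mathcal M$ at $\tilde\theta$.*

The first assertion is the familiar fact that an orthonormal frame moves by rotations (Edelman et al., 1998). Appendix B includes a proof.

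### 2.4 The tangential update

PK consider the normal deviations $\sum_{i,j}\rho_{ij}\nu(Z_{ij})=\nu(Z)$, where

$$
Z=\sum_{i,j=1}^n\rho_{ij}Z_{ij},\qquad Z_{ij}=C_{ij}(\kappa_{ij}v_iv_j^T+v_jv_i^T). \tag{3}
$$

They choose $C_{ij}$ and $\kappa_{ij}$ so that the $\nu(Z_{ij})$ are unit eigenvectors of the Hessian. We allow arbitrary real constants. Let $g_T$ be the orthogonal projection of $g(x;\tilde\theta+\nu(Z))$ onto the tangent space at $\tilde\theta$, and set

$$
J_{sr}=v_sv_r^T-v_rv_s^T,\qquad \mu_{sr}=\frac{\sqrt{\omega_s\omega_r}}{2(\omega_s+\omega_r)},\qquad S^{ij}_{rs}=\frac{\kappa_{ij}}{s_r}+\frac1{s_s}.
$$

**Theorem 2.3** (Tangential update). *Let $(U,W)=\tilde\theta+\nu(Z)$, let $e=WUx-x$ be the output error, and let $\Phi$ be the skew-symmetric $n\times n$ matrix with entries*

$$
\Phi_{sr}=\mu_{sr}\,e^T[Z,J_{sr}]\,x. \tag{4}
$$

*(a) The tangential gradient is exactly $g_T=(G,G^T)$, where*

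$$
G=\tilde W^T(\tilde W\tilde W^T)^{-1/2}\,\Phi\,(\tilde W\tilde W^T)^{1/2}.
$$

*(b) For fixed $x$, we have $\Phi_{sr}=\sum_{i,j}\rho_{ij}\mathcal G^{s,r}_{ij}(x)+O(|\rho|^2)$, where*

$$
\mathcal G^{s,r}_{ij}=\gamma C_{ij}\mu_{sr}\Big[x_j\big(S^{ij}_{sj}x_s\delta_i^r-S^{ij}_{rj}x_r\delta_i^s\big)+x_i\big(S^{ij}_{is}x_s\delta_j^r-S^{ij}_{ir}x_r\delta_j^s\big)\Big]. \tag{5}
$$

*(c) The step $-\eta g_T$ acts on the representations as an infinitesimal rigid rotation about the origin. They remain in the column space of $\tilde W^T$, and the step preserves this space. With $\tilde h_i=\tilde W^Tv_i$ and $h_i=Uv_i$, the angular displacement of $h_s$ toward $h_r$ is*

$$
\Delta\varphi_{sr}:=\frac{\tilde h_r^T\Delta h_s}{|\tilde h_r||\tilde h_s|}=\eta\Phi_{sr}=\eta\sum_{i,j}\rho_{ij}\mathcal G^{s,r}_{ij}(x)+O(|\rho|^2).
$$

Substituting (b) into (a), together with (c), gives the theorem as PK state it. The proof, in Appendix C, rests on one identity:

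$$
\boxed{\ \mathbf t(A)^Tg=e^T\,[Z,\ \tilde WA\tilde W^T]\,x.\ } \tag{6}
$$

The commutator is the derivative of $WU$ along $\mathbf t(A)$, and the penalty contributes nothing. Eq. 6 vanishes at $Z=0$, which is why drift requires a deviation from the manifold. It depends on $A$ only through $\tilde WA\tilde W^T$, which is why the drift stays in the span of the existing representations.

**Remark 2.4** (Other normal directions). PK define the tensor $\mathcal G$ only for the directions in Eq. 3, which are the ones that carry fluctuations in their model. For other normal deviations, the column-space assertion can fail. Appendix C.2 gives the general form of Eq. 6 and an example.

### 2.5 From updates to diffusion

For the applications, we adopt the diffusion model of PK as a definition. The normal deviation is a stationary Ornstein–Uhlenbeck process, with mean zero and covariance

$$
\eta\int_0^\infty \exp(-tH)\,\langle\tilde g\tilde g^T\rangle_x\exp(-tH)\,dt ,
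$$

where $H$ is the Hessian of $L$ and $\tilde g$ is the sample gradient, both at $\tilde\theta$. Direct differentiation (Appendix D.1) gives $\tilde g=\nu(Z_x)$ and $H\nu(Z)=\nu(\mathcal HZ)$, with

$$
Z_x=\gamma(I-\Sigma^{-1}xx^T),\qquad \mathcal HZ=(ZP+PZ)\Sigma+\gamma(Z-Z^T). \tag{7}
$$

Hence the deviation is $\nu(Z)$ for a random matrix $Z=(z_{ij})$. For linear functionals $f_1,f_2$,

$$
\langle f_1(Z)f_2(Z)\rangle=\eta\int_0^\infty\big\langle f_1(\exp(-t\mathcal H)Z_x)\,f_2(\exp(-t\mathcal H)Z_x)\big\rangle_x\,dt. \tag{8}
$$

The pairwise diffusion coefficient is half the mean square of the linear part of $\Delta\varphi_{sr}$, with $x$ independent of $Z$. Since $e=-\gamma\Sigma^{-1}x$ at $Z=0$, Theorem 2.3 gives

$$
D_{sr}=\tfrac12\eta^2\gamma^2\mu_{sr}^2\langle F_{sr}^2\rangle_{x,Z},\qquad F_{sr}(Z):=x^T\Sigma^{-1}[J_{sr},Z]\,x. \tag{9}
$$

The total rate for the stimulus $v_s$ is $D_s=\sum_{r\ne s}D_{sr}$.

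## 3. Diffusion Under Gaussian Stimuli

Let $x\sim\mathcal N(0,I)$ and $\gamma<1$. Then $Z_x$ is symmetric, and $\mathcal H$ multiplies symmetric matrices by $2(1-\gamma)$. By Eq. 8, $Z$ is symmetric and its entries $z_{ij}$, $i\le j$, are uncorrelated. Their variance is $\tau=\eta\gamma^2/(4(1-\gamma))$ off the diagonal and $2\tau$ on it.

For $s\ne r$, the commutator $[J_{sr},Z]$ is symmetric and traceless, so $\langle F_{sr}^2\rangle_x=2\|[J_{sr},Z]\|_F^2$. Four of its entries have variance $4\tau$, namely $\pm2z_{sr}$ and two copies of $z_{rr}-z_{ss}$. Another $4(n-2)$ have variance $\tau$, and the rest vanish. Thus $\langle F_{sr}^2\rangle=8(n+2)\tau$. With $\mu_{sr}=1/4$, we recover the rate found by PK:

$$
D_{sr}=\frac{\eta^3\gamma^4(n+2)}{16(1-\gamma)}.
$$

## 4. Diffusion Under a Frequent Stimulus

Now let $x=v_a$ with probability $\alpha$, and let $x\sim\mathcal N(0,I)$ with probability $\beta=1-\alpha$. Write $b,c$ for distinct background indices. The eigenvalues are $s_a=1$ and $s_b=\beta$, so the standing assumption reads $\alpha<1-\gamma$.

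PK obtained $D_a\le D_b$ through large-$n$ approximations in two regimes of $\alpha$. Eq. 9 allows a comparison without those approximations.

**Proposition 4.1** (Frequent stimulus). *For all $n\ge3$ and $0<\alpha<1-\gamma$,*

$$
D_{ab}<D_{bc}=\frac{\eta^3\gamma^4(n+2)}{16\beta^2(\beta-\gamma)}.
$$

*Consequently $D_b-D_a=(n-2)(D_{bc}-D_{ab})>0$.*

The proof splits $F_{sr}$ into uncorrelated terms and compares them one at a time (Appendix D.2).

## 5. Discussion

The tangential update theorem follows from one directional derivative and an orthogonal basis of plane rotations. The argument removes the expansions of the two layer gradients and the cancellation of their symmetric part. The only approximation is to replace the output error by its value on the manifold, and the tensor in Eq. 5 is a commutator written in coordinates.

The vanishing of the tangential gradient on $\mathcal M$ is an instance of a known principle: a sample gradient is orthogonal to the generators of any symmetry of the sample loss (Kunin et al., 2021; Ziyin et al., 2024). Eq. 6 measures what remains when the generator is evaluated on the manifold and the gradient is evaluated away from it.

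Our proof of Theorem 2.1 uses three ideas of Kunin et al. (2019): splitting $\|U-W^T\|_F^2$ off the penalty, deducing $U=W^T$ from positivity, and descending along an unused hidden direction. They treat $p\le n$ and distinct eigenvalues. What we add there is that, for $p\ge n$, a test of rank replaces both the classification of critical points and the Hessian spectrum.

Theorems 2.1 and 2.3 are deterministic. Sections 3 and 4 are exact statements about the diffusion model of PK. We do not prove that discrete SGD converges to that model.

## References

Edelman, A., Arias, T. A., and Smith, S. T. The geometry of algorithms with orthogonality constraints. *SIAM Journal on Matrix Analysis and Applications*, 20(2):303–353, 1998.

Kunin, D., Bloom, J. M., Goeva, A., and Seed, C. Loss landscapes of regularized linear autoencoders. *ICML*, PMLR 97:3560–3569, 2019.

Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D. L. K., and Tanaka, H. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021. arXiv:2012.04728.

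Pashakhanloo, F. Contribution of task-irrelevant stimuli to drift of neural representations. arXiv:2510.21588, 2025.

Pashakhanloo, F. and Koulakov, A. Stochastic gradient descent-induced drift of representation in a two-layer neural network. *ICML*, PMLR 202:27401–27419, 2023. arXiv:2302.02563.

Pashakhanloo, F. and Zavatone-Veth, J. A. Broken scale symmetries in undercomplete linear autoencoders. arXiv:2610.03640, 2026.

Qin, S., Farashahi, S., Lipshutz, D., Sengupta, A. M., Chklovskii, D. B., and Pehlevan, C. Coordinated drift of receptive fields in Hebbian/anti-Hebbian network models during noisy representation learning. *Nature Neuroscience*, 2023.

Schoonover, C. E., Ohashi, S. N., Axel, R., and Fink, A. J. Representational drift in primary olfactory cortex. *Nature*, 2021.

Ziv, Y., et al. Long-term dynamics of CA1 hippocampal place codes. *Nature Neuroscience*, 16(3):264–266, 2013.

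Ziyin, L., Wang, M., Li, H., and Wu, L. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

---

# Appendix

## A. The Stable Critical Points (Proof of Theorem 2.1)

Write $|\theta|^2=\|U-W^T\|_F^2+2\operatorname{tr}(WU)$ and complete the square in $WU$:

$$
L=\text{const}+\tfrac12\|(WU-P)\Sigma^{1/2}\|_F^2+\tfrac\gamma2\|U-W^T\|_F^2. \tag{10}
$$

The set $\mathcal M$ is nonempty because $P\succ0$ and $p\ge n$. It is therefore the set of global minimizers, and its points are stable.

Conversely, let $(U,W)$ be a critical point and put $K=(I-WU)\Sigma$. The equations $\nabla L=0$ read

$$
KU^T=\gamma W,\qquad K^TW=\gamma U^T.
$$

Multiplying $I=\Sigma^{-1}K^T+U^TW^T$ on the left by $K$ gives $K=K\Sigma^{-1}K^T+\gamma WW^T$. So $K$ is symmetric and positive semidefinite. Subtracting the two equations gives $(K+\gamma I)(U^T-W)=0$. Hence $U=W^T$ and $(K-\gamma I)W=0$.

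If $W$ has rank $n$, then $K=\gamma I$. This says $WW^T=P$, so the point lies in $\mathcal M$.

Otherwise $\operatorname{rank}W<n\le p$, and there are unit vectors $v,w$ with $W^Tv=0$ and $Ww=0$. For $W_\varepsilon=W+\varepsilon vw^T$ we have $W_\varepsilon W_\varepsilon^T=WW^T+\varepsilon^2vv^T$, so Eq. 10 gives

$$
L(W_\varepsilon^T,W_\varepsilon)-L(W^T,W)=-\varepsilon^2\,v^T(\Sigma-\gamma I)v+O(\varepsilon^4).
$$

Since $\Sigma\succ\gamma I$, the point is not stable. ∎

## B. The Tangent Basis (Proof of Lemma 2.2)

A point $(W^T,W)$ lies in $\mathcal M$ exactly when the vectors $W^Tv_i/\sqrt{\omega_i}$, $i\le n$, form an orthonormal frame. Rotating the frame by $\exp(\varepsilon A)$ shows that each $\mathbf t(A)$ is tangent.

Conversely, the velocity of an orthonormal frame through $u_1,\dots,u_n$ satisfies $u_j^T\dot u_i=-u_i^T\dot u_j$. Hence $\dot u_i=Au_i$ for

$$
A=\sum_{s\le n,\ s<r\le p}(u_r^T\dot u_s)(u_ru_s^T-u_su_r^T),
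$$

and so the $\mathbf t_{sr}$ span the tangent space.

By Eq. 2, the two components of $\mathbf t_{sr}$ are $\sqrt{\omega_r}\,u_sv_r^T-\sqrt{\omega_s}\,u_rv_s^T$ and its transpose. Different pairs $s<r$ involve different members of the orthonormal family $\{u_iv_j^T: i\le p,\ j\le n\}$. This gives the orthogonality and the norms.

Finally, with $B=\tilde WA\tilde W^T$, we have $\nu(Z)^T\mathbf t(A)=\operatorname{tr}(Z^TB)-\operatorname{tr}(BZ^T)=0$. ∎

## C. The Commutator Identity (Proof of Theorem 2.3)

### C.1 Proof of the theorem

Differentiate Eq. 1 along $\mathbf t(A)$ at $\theta=(U,W)=\nu(I+Z)$. The penalty has derivative $\gamma\,\theta^T\mathbf t(A)$, which is zero by Lemma 2.2. With $B=\tilde WA\tilde W^T$, the product $WU$ has derivative

$$
WA\tilde W^T-\tilde WAU=(I+Z)B-B(I+Z)=[Z,B].
$$

The chain rule gives $\mathbf t(A)^Tg=e^T[Z,B]x$, which is Eq. 6.

*(a)* For $A=u_su_r^T-u_ru_s^T$, Eq. 2 gives $B=\sqrt{\omega_s\omega_r}\,J_{sr}$. So the coefficient $\mathbf t_{sr}^Tg/|\mathbf t_{sr}|^2$ equals $\Phi_{sr}$ if $r\le n$, and vanishes if $r>n$. Since the basis is orthogonal,

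$$
g_T=\mathbf t(R),\qquad R=\sum_{s,r\le n}\Phi_{sr}u_su_r^T=\tilde W^TP^{-1/2}\Phi P^{-1/2}\tilde W.
$$

Thus $g_T=(G,G^T)$ with $G=R\tilde W^T=\tilde W^TP^{-1/2}\Phi P^{1/2}$.

*(b)* Since $e=-\gamma\Sigma^{-1}x+O(|\rho|)$, Eq. 4 gives $\Phi_{sr}=\gamma\mu_{sr}F_{sr}(Z)+O(|\rho|^2)$, where $F_{sr}(Z)=x^T\Sigma^{-1}[J_{sr},Z]x$ is linear in $Z$. On a matrix unit,

$$
F_{sr}(v_iv_j^T)=x_j\Big(\frac{x_s}{s_s}\delta_i^r-\frac{x_r}{s_r}\delta_i^s\Big)+\frac{x_i}{s_i}\big(x_s\delta_j^r-x_r\delta_j^s\big). \tag{11}
$$

Hence $\kappa_{ij}F_{sr}(v_iv_j^T)+F_{sr}(v_jv_i^T)$ is the bracket in Eq. 5.

*(c)* The step changes the representation of any stimulus $\xi$ by $\Delta h=-\eta G\xi=-\eta R\tilde h$, where $\tilde h=\tilde W^T\xi$. The matrix $R$ is skew-symmetric and independent of $\xi$, so this is an infinitesimal rigid rotation. Replacing $\tilde h$ by $h=U\xi$ changes the right side by $O(|\rho|^2)$.

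Both $h$ and $\Delta h$ lie in $\operatorname{span}(u_1,\dots,u_n)$, the column space of $\tilde W^T$. The matrix $I-\eta R$ is invertible and maps this space into itself, so $(I-\eta R)\tilde W^T$ has the same column space. Lastly, $\tilde h_i=\sqrt{\omega_i}\,u_i$ gives $\Delta\varphi_{sr}=-\eta\,u_r^TRu_s=\eta\Phi_{sr}$. ∎

### C.2 Other normal directions (Remark 2.4)

For any normal deviation $(N_U,N_W)$, the penalty still has zero derivative, because $\tilde\theta=\nu(I)$ is also normal. The same differentiation gives

$$
\mathbf t(A)^Tg=e^T(N_WA\tilde W^T-\tilde WAN_U)x.
$$

Let $p>n\ge2$, and take the deviation $\varepsilon(u_pv_1^T,-v_1u_p^T)$. It is normal because tangent vectors have the form $(T,T^T)$. Here

$$
\mathbf t_{2p}^Tg=\varepsilon\gamma\sqrt{\omega_2}\,x_1x_2\,(1/s_2-1/s_1)+O(\varepsilon^2).
$$

If $s_1\ne s_2$ and $x_1x_2\ne0$, the tangential step leaves the column space at first order.

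## D. The Diffusion Coefficients

This appendix is needed only for Sections 2.5, 3 and 4.

### D.1 Derivation of Eq. 7

The sample gradient is $(W^Tex^T+\gamma U,\ ex^TU^T+\gamma W)$. At $\tilde\theta$ we have $e=-\gamma\Sigma^{-1}x$, so it equals $\nu(Z_x)$. With $E=WU-P$, Eq. 10 gives

$$
\nabla L=\big(W^TE\Sigma+\gamma(U-W^T),\ \ E\Sigma U^T+\gamma(W-U^T)\big).
$$

At $\tilde\theta+\nu(Z)$ we have $E=ZP+PZ+ZPZ$ and $(U-W^T,\,W-U^T)=\nu(Z-Z^T)$. The part of $\nabla L$ linear in $Z$ is therefore $\nu(\mathcal HZ)$.

### D.2 Comparison of the rates (Proof of Proposition 4.1)

Put $\lambda=2(\beta-\gamma)$, $\tau=\eta\gamma^2/(2\lambda\beta)$ and $\chi_i=1-x_i^2/s_i$. The moments $\langle x_i^2x_j^2\rangle=\beta$ for $i\ne j$, $\langle x_a^4\rangle=1+2\beta$ and $\langle x_b^4\rangle=3\beta$ give

$$
\langle(\chi_b-\chi_c)^2\rangle=\frac4\beta,\qquad \langle\chi_a\chi_b\rangle=0,\qquad \langle\chi_a^2\rangle+\langle\chi_b^2\rangle=2\beta-1+\frac3\beta\le\frac4\beta. \tag{12}
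$$

*Fluctuations.* By Eq. 7, $\mathcal H$ multiplies $z_{ii}$ by $2(s_i-\gamma)\ge\lambda$, and the corresponding entry of $Z_x$ is $\gamma\chi_i$. On a pair $(z_{ij},z_{ji})$ with $i\ne j$, the operator $\mathcal H$ and the entries of $Z_x$ are

$$
\begin{pmatrix}s_j(2-\gamma/s_i)&-\gamma\\-\gamma&s_i(2-\gamma/s_j)\end{pmatrix}
\qquad\text{and}\qquad
-\gamma x_ix_j\begin{pmatrix}1/s_i\\1/s_j\end{pmatrix}.
$$

Both diagonal entries of this symmetric matrix are at least $2\beta-\gamma$, so its eigenvalues are at least $\lambda$. After applying $\exp(-t\mathcal H)$, the two components of the vector thus have a sum of absolute value at most $2\gamma|x_ix_j|\exp(-\lambda t)/\beta$, by Cauchy–Schwarz. For a background pair, the vector is a multiple of $(1,1)^T$, which has eigenvalue $\lambda$. Eqs. 8 and 12 now yield

$$
z_{bc}=z_{cb},\qquad \langle z_{bc}^2\rangle=\tau,\qquad \langle(z_{bb}-z_{cc})^2\rangle=4\tau,
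$$

$$
\langle(z_{ab}+z_{ba})^2\rangle\le4\tau,\qquad \langle(z_{aa}-z_{bb})^2\rangle\le4\tau.
$$

The products $x_ix_j$, $i<j$, vanish at $x=v_a$. By the sign symmetries of the Gaussian, they are uncorrelated with each other and with every $\chi_k$. By Eq. 8, different off-diagonal pairs of $Z$ are then uncorrelated with each other and with the diagonal.

*Comparison.* Summing Eq. 11 against $z_{ij}$ gives

$$
\begin{aligned}
F_{sr}={}&x_sx_r\Big(\frac1{s_s}+\frac1{s_r}\Big)(z_{rr}-z_{ss})+(\chi_r-\chi_s)(z_{rs}+z_{sr})\\
&+\sum_{q\ne r,s}x_qx_s\Big(\frac{z_{rq}}{s_s}+\frac{z_{qr}}{s_q}\Big)-\sum_{q\ne r,s}x_qx_r\Big(\frac{z_{sq}}{s_r}+\frac{z_{qs}}{s_q}\Big).
\end{aligned}
$$

These terms involve uncorrelated parts of $Z$, and $x$ is independent of $Z$. Their mean squares therefore add, and they are as follows.

| Term | $(s,r)=(b,c)$ | $(s,r)=(a,b)$ |
|---|---|---|
| First | $16\tau/\beta$ | $\le4\tau(1+\beta)^2/\beta$ |
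| Second | $16\tau/\beta$ | $\le16\tau/\beta$ |
| Each term of the first sum | $4\tau/\beta$ | $\tau(1+\beta)^2/\beta$ |
| Each term of the second sum | $4\tau/\beta$ | $\le4\tau/\beta$ |

Since $\beta<1$, we obtain $\langle F_{ab}^2\rangle<\langle F_{bc}^2\rangle=8(n+2)\tau/\beta$. Also $\mu_{ab}\le1/4=\mu_{bc}$, by the inequality of arithmetic and geometric means. Substitution in Eq. 9 proves the proposition. ∎
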